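# An Inertial Relaxed CQ Algorithm with Nonsummable Inertial Terms: Whole-Sequence Convergence and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

Li, Wu, and Wang proved that their inertial relaxed CQ algorithm with normalized steps has a subsequence converging weakly to a solution of a consistent split feasibility problem, provided the inertial terms are summable. We keep their step sizes and their assumption of bounded subdifferentials. We allow inertial parameters up to any $\theta\in(1/3,1)$ and bound the length of the $n$-th inertial term by $\varepsilon_n$. For consistent problems, we show that the whole sequence converges weakly if $\sum\varepsilon_n^2<\infty$. If $C$ contains a ball of radius $r>0$ centred at a solution, then $\varepsilon_n$ need not tend to zero: it suffices that $\limsup\varepsilon_n<2\theta(1-\theta)r/(3\theta-1)$, and this constant cannot be increased. If the function defining $C$ is strongly convex, then $\varepsilon_n\to0$ suffices. In that case, under a growth condition, consistency can also be dropped, and the limit minimizes the constraint violation over $C$. For nonincreasing $\{\varepsilon_n\}$, the conditions $\sum\varepsilon_n^2<\infty$ and $\varepsilon_n\to0$ are necessary for a convergence guarantee on their respective problem classes.

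## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP), which goes back to Censor and Elfving [1] and models many inverse problems, asks for a point of

$$S:=\{x\in C: Ax\in Q\}. \tag{1}$$

The standard method is Byrne's CQ algorithm [2],

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2. \tag{2}$$

It requires two exact projections and an estimate of $\|A\|$. For level sets of convex functions,

$$C=\{x:c(x)\le0\},\qquad Q=\{y:q(y)\le0\}, \tag{3}$$

Yang [3] replaced $C$ and $Q$ by half-spaces $C_n$ and $Q_n$, following Fukushima [4]. For strongly convex functions, balls may be used instead [5]. Step sizes that do not involve $\|A\|$ were studied in [6–8], among others.

The inertial technique of Alvarez and Attouch [9] was brought to relaxed CQ algorithms in [5, 10, 11]. With $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$, Li, Wu, and Wang [12] considered

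$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_{C_n}\Big(w_n-\sigma_n\frac{\nabla f_n(w_n)}{\|\nabla f_n(w_n)\|}\Big), \tag{4}$$

where $\sum\sigma_n=\infty$, $\sum\sigma_n^2<\infty$, and $0\le\theta_n\le\theta<1$. Their Theorem 1 assumes $S\neq\emptyset$ and

$$\theta_n\max\{\|x_n-x_{n-1}\|,\|x_n-x_{n-1}\|^2\}\le\varepsilon_n,\qquad \sum\varepsilon_n<\infty. \tag{5}$$

It concludes that some subsequence of $\{x_n\}$ converges weakly to a point of $S$. Under (5), the total displacement due to inertia is finite, although $\sum\sigma_n=\infty$.

Known ways of avoiding summability change the method or restrict $\theta$. Shehu and Gibali [13] extrapolate only at every second step, and Okeke et al. [14] use a different, two-step scheme. Maulén, Fierro, and Peypouquet [15] treat families of quasi-nonexpansive operators with nondecreasing inertial parameters. For projections, their condition reduces to the bound $\theta<1/3$ of [9]. Summable perturbations are admitted in [16], but the normalized steps in (4) need not be summable.

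Passing from a subsequence to the whole sequence is a separate difficulty. For subgradient methods, it was resolved for exact projections in Hilbert spaces in [17], while the analysis of relaxed projections in [18] is finite-dimensional. In (4), the step $\|x_{n+1}-x_n\|$ need not be $O(\sigma_n)$, as it is in [17], and bounded sequences need not have strong cluster points.

In this paper, we replace (5) by $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$ and determine how large $\varepsilon_n$ may be. Since $\theta$ is only an upper bound for $\theta_n$, we take $\theta\in(1/3,1)$ without loss of generality and put

$$\varepsilon^*(r):=\frac{2\theta(1-\theta)}{3\theta-1}\,r. \tag{6}$$

As in [12], $\partial c$ and $\partial q$ are bounded on bounded sets. Our results are as follows.

1. If $S\ne\emptyset$, the whole sequence converges weakly when $\sum\varepsilon_n^2<\infty$. It also does so when $C$ contains a ball of radius $r$ centred at a solution and $\limsup\varepsilon_n<\varepsilon^*(r)$. If $c$ has a Lipschitz gradient and satisfies an error bound, an explicit constant $\varepsilon_n$ works wherever the solutions lie (Theorem 1).
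2. If $c$ is strongly convex and $C_n$ is the corresponding ball, then $\varepsilon_n\to0$ suffices. Under a growth condition on $\partial c$, this remains true for $S=\emptyset$, and the limit minimizes $\max\{q(Ax),0\}$ over $C$ (Theorem 2).
3. The constant (6) is sharp. For nonincreasing $\{\varepsilon_n\}$, neither $\sum\varepsilon_n^2<\infty$ nor $\varepsilon_n\to0$ can be weakened on its problem class (Theorem 3 and Corollary 1).

To our knowledge, the threshold (6) is new. It tends to infinity as $\theta\downarrow1/3$, and so extends the classical bound $1/3$ to the full range $\theta<1$. The second, anchored algorithm of [12] is not considered here.

Section 2 lists the tools we need, and Section 3 proves the convergence theorems. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $[t]_+=\max\{t,0\}$, and $B(y,r)$ for the closed ball, with $B(y,0)=\{y\}$. A function $c$ is $\alpha$-strongly convex, $\alpha\ge0$, if $c-\frac\alpha2\|\cdot\|^2$ is convex. In that case,

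$$c(y)\ge c(x)+\langle\xi,y-x\rangle+\tfrac\alpha2\|y-x\|^2,\qquad \xi\in\partial c(x). \tag{7}$$

Continuous convex functions are weakly lower semicontinuous.

**Lemma 1** (see [19]). *Let $K$ be a nonempty closed convex set. Then $P_K$ is nonexpansive, and for all $x$ and all $y\in K$,*

$$\langle x-P_Kx,y-P_Kx\rangle\le0,\qquad \|P_Kx-y\|^2+\|x-P_Kx\|^2\le\|x-y\|^2.$$

**Lemma 2** (Opial; see [19]). *Let $Z\ne\emptyset$. If $\lim\|x_n-z\|$ exists for each $z\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

**Lemma 3.** *Let $t_n\ge0$ and $\sigma_n>0$.*

(i) *If $t_{n+1}\le\lambda t_n+K\sigma_n$ for large $n$, where $0\le\lambda<1$ and $\sum\sigma_n^2<\infty$, then $\sum t_n^2<\infty$.*

(ii) *Let $\sum\sigma_n=\infty$ and $\lambda,\nu>0$. Suppose that $t_{n+1}\le t_n+o(1)$, and that $t_{n+1}\le t_n-\nu\sigma_n$ for all large $n$ with $t_n\ge\lambda$. Then $\limsup t_n\le\lambda$.*

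*Proof.* For (i), sum the inequalities $t_{n+1}^2\le\lambda t_n^2+K^2\sigma_n^2/(1-\lambda)$. In (ii), $t_n<\lambda$ infinitely often because $\sum\sigma_n=\infty$. Moreover, for each $\delta>0$, we have $t_{n+1}\le\max\{t_n,\lambda+\delta\}$ for large $n$. The claim follows. ∎

## 3. Convergence Analysis

Throughout, $C$ and $Q$ are nonempty and given by (3). The functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are continuous and, respectively, $\alpha$- and $\beta$-strongly convex, where $\alpha,\beta\ge0$. Their subdifferentials are bounded on bounded sets, so $c$ and $q$ are Lipschitz on bounded sets.

Given $w_n$, take $\xi_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, and set

$$\begin{aligned}
c_n(x)&=c(w_n)+\langle\xi_n,x-w_n\rangle+\tfrac\alpha2\|x-w_n\|^2,\qquad C_n=\{x:c_n(x)\le0\},\\
Q_n&=\{y:q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle+\tfrac\beta2\|y-Aw_n\|^2\le0\}.
\end{aligned} \tag{8}$$

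By (7), $c_n\le c$, $C\subseteq C_n$, and $Q\subseteq Q_n$. Recall that $\nabla f_n=A^*(I-P_{Q_n})A$.

**Algorithm 1.** Fix $\theta\in(1/3,1)$ and positive sequences $\{\varepsilon_n\}$ and $\{\sigma_n\}$ with $\sum\sigma_n=\infty$ and $\sum\sigma_n^2<\infty$. Start from any $x_0,x_1\in H_1$. For $n\ge1$, choose any $\theta_n$ such that

$$0\le\theta_n\le\theta,\qquad \theta_n\|x_n-x_{n-1}\|\le\varepsilon_n, \tag{9}$$

and compute

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_{C_n}(w_n-\sigma_nu_n).$$

Here $u_n=\nabla f_n(w_n)/\|\nabla f_n(w_n)\|$, with $u_n=0$ if $\nabla f_n(w_n)=0$.

This includes every parameter choice allowed in [12, Algorithm 1]. No monotonicity of $\{\theta_n\}$ is required.

To treat consistent and inconsistent problems together, define

$$h(x)=[q(Ax)]_+,\qquad \Omega=\operatorname*{argmin}_C h,\qquad Z=C\cap\operatorname*{argmin}_{H_1}h.$$

Then $Z\subseteq\Omega$, and $S=Z=\Omega$ whenever $S\ne\emptyset$. We also write $\kappa=1/(1-\theta)$ and

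$$d_n=x_n-x_{n-1},\qquad a_n=\|d_n\|,\qquad b_n=\theta_na_n,\qquad v_n=w_n-\sigma_nu_n-x_{n+1}.$$

Thus

$$d_{n+1}=\theta_nd_n-\sigma_nu_n-v_n, \tag{10}$$

and $c_n(x_{n+1})\le0$ gives

$$c(w_n)\le\|\xi_n\|\,\|x_{n+1}-w_n\|\le\|\xi_n\|(a_{n+1}+b_n). \tag{11}$$

For $y\in H_1$, put

$$\gamma_n(y)=\langle u_n,w_n-y\rangle,\qquad \Gamma_n(y)=\min\{\gamma_n(y),\kappa\gamma_n(y)\}.$$

**Lemma 4.** *Let $g_n=A^*\zeta_n$ if $q(Aw_n)>0$, and $g_n=0$ otherwise. Then*

$$\|g_n\|\gamma_n(y)\ge h(w_n)-h(y),\qquad y\in H_1. \tag{12}$$

*Moreover, $\Gamma_n(z)=\gamma_n(z)\ge0$ for $z\in Z$.*

*Proof.* If $q(Aw_n)\le0$, then $Aw_n\in Q_n$, $u_n=0$, and $w_n$ minimizes $h$.

If $q(Aw_n)>0$, then $Aw_n\notin Q_n$, and $\zeta_n\ne0$ because $Q\ne\emptyset$. The set $Q_n$ is a half-space with outer normal $\zeta_n$ or a ball centred at $Aw_n-\zeta_n/\beta$. Hence $(I-P_{Q_n})Aw_n$ is a positive multiple of $\zeta_n$.

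In both cases, $g_n\in\partial h(w_n)$, $g_n=\|g_n\|u_n$, and $u_n=0$ if $g_n=0$. The subgradient inequality gives both assertions. ∎

For $y\in H_1$ and $r\ge0$, call an index $n$ *$(y,r)$-good* if

$$\langle v_n,x_{n+1}-y\rangle\ge r\|v_n\|. \tag{13}$$

If $B(y,r)\subseteq C$, every index is $(y,r)$-good: for $v_n\neq0$, apply Lemma 1 to the point $y+rv_n/\|v_n\|\in C_n$. This use of an inscribed ball is classical for projection methods (see [19, Chapter 5]). We combine it with the positive-part technique of [9].

Let $s_1=0$ and $s_{n+1}=\theta s_n+\sigma_n$. By Lemma 3(i), $\sum s_n^2<\infty$. Put

$$\bar a_n=[a_n-s_n]_+,\qquad \pi_n=b_na_{n+1}+\sigma_n(a_{n+1}+b_n).$$

**Lemma 5.** *For $y\in H_1$ and $r\ge0$, define*

$$p_n=\langle x_n-y,d_n\rangle+r\bar a_n,\qquad E_n=\tfrac12\|x_n-y\|^2+\kappa\theta_n[p_n]_+.$$

*Then*

$$0\le E_n-\tfrac12\|x_n-y\|^2\le\kappa b_n(\|x_n-y\|+r), \tag{14}$$

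*and, for every $(y,r)$-good $n$,*

$$E_{n+1}\le E_n+\kappa\pi_n-r\bar a_{n+1}-\tfrac12a_{n+1}^2-\sigma_n\Gamma_n(y). \tag{15}$$

*Proof.* Estimate (14) follows from $\bar a_n\le a_n$.

By (10), $a_{n+1}\le\theta_na_n+\sigma_n+\|v_n\|$. Since $s_{n+1}\ge\theta_ns_n+\sigma_n$, we get $\bar a_{n+1}\le\theta_n\bar a_n+\|v_n\|$. Write $\gamma_n=\gamma_n(y)$. By (10) and (13),

$$\langle x_{n+1}-y,d_{n+1}\rangle\le\theta_n\langle x_n-y,d_n\rangle+b_na_{n+1}-\sigma_n\gamma_n+\sigma_n\|x_{n+1}-w_n\|-r\|v_n\|.$$

Adding $r\bar a_{n+1}$ gives $p_{n+1}\le\theta_np_n+\pi_n-\sigma_n\gamma_n$.

Set $X=\theta_n[p_n]_++\pi_n+\sigma_n[-\gamma_n]_+\ge0$. Then $p_{n+1}\le X-\sigma_n[\gamma_n]_+$ and $[p_{n+1}]_+\le X$. Since $1+\kappa\theta=\kappa$,

$$p_{n+1}+\kappa\theta_{n+1}[p_{n+1}]_+\le\kappa X-\sigma_n[\gamma_n]_+=\kappa\theta_n[p_n]_++\kappa\pi_n-\sigma_n\Gamma_n(y).$$

Now (15) follows from the identity

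$$\tfrac12\|x_{n+1}-y\|^2=\tfrac12\|x_n-y\|^2+p_{n+1}-r\bar a_{n+1}-\tfrac12a_{n+1}^2.\qquad∎$$

**Lemma 6.** *Let $y\in H_1$, $r>0$, and $\limsup\varepsilon_n<\varepsilon^*(r)$. There are $\eta>0$ and numbers $V_n\ge\frac12\|x_n-y\|^2$ such that*

$$V_{n+1}\le V_n-\tfrac\eta2a_{n+1}^2-\sigma_n\Gamma_n(y) \tag{16}$$

*for all sufficiently large $(y,r)$-good $n$. If $\varepsilon_n\to0$, then*

$$V_n=\tfrac12\|x_n-y\|^2+o(1)(1+\|x_n-y\|). \tag{17}$$

*Proof.* Choose $D$ with $\limsup\varepsilon_n<\theta D<\varepsilon^*(r)$. The second inequality says that $(\kappa\theta-\frac12)D<r$. Hence there is $\eta\in(0,\frac12)$ with

$$(\kappa\theta-\tfrac12+\eta)D\le(1-\eta)r.$$

Let $\mu_n=\min\{a_n,D\}$. For large $n$, (9) gives $b_n\le\theta\mu_n$. The function $t\mapsto ta_{n+1}-t^2/2$ attains its maximum over $[0,D]$ at $\mu_{n+1}$. Comparing with $t=b_n/\theta$ and using $b_{n+1}\le\theta\mu_{n+1}$, we obtain

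$$b_na_{n+1}\le\theta\mu_{n+1}a_{n+1}+\frac{b_n^2-b_{n+1}^2}{2\theta}. \tag{18}$$

Next, for every $k$,

$$\kappa\theta\mu_ka_k-(\tfrac12-\eta)a_k^2-r\bar a_k\le\kappa s_k^2/\eta^2. \tag{19}$$

Indeed, if $s_k\le\eta a_k$, then $\bar a_k\ge(1-\eta)a_k$, and the left side is at most

$$a_k\big[(\kappa\theta-\tfrac12+\eta)\mu_k-(1-\eta)r\big]\le0.$$

If $s_k>\eta a_k$, the left side is at most $\kappa a_k^2\le\kappa s_k^2/\eta^2$.

Finally, Young's inequality and $b_{n+1}\le a_{n+1}$ give

$$\kappa\sigma_n(a_{n+1}+b_n)\le\tfrac\eta2a_{n+1}^2+\tfrac\eta4(b_n^2-b_{n+1}^2)+2\kappa^2\sigma_n^2/\eta. \tag{20}$$

Insert (18), (19) with $k=n+1$, and (20) into (15). This proves (16) for

$$V_n=E_n+\Big(\frac\kappa{2\theta}+\frac\eta4\Big)b_n^2+\sum_{k\ge n}\Big(\frac{\kappa s_{k+1}^2}{\eta^2}+\frac{2\kappa^2\sigma_k^2}{\eta}\Big).$$

Property (17) follows from (14) and $b_n\le\varepsilon_n$. ∎

We shall work with the following three alternative conditions.

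**(H1)** $\sum\varepsilon_n^2<\infty$.

**(H2)** There are $z\in S$ and $r>0$ with $B(z,r)\subseteq C$ and $\limsup\varepsilon_n<\varepsilon^*(r)$.

**(H3)** There are $L,\omega>0$ such that $c$ has an $L$-Lipschitz gradient, $[c(x)]_+\ge\omega\operatorname{dist}(x,C)$ for all $x$, and

$$\limsup\varepsilon_n<\frac{2(1-\theta)}{2-\theta}\cdot\frac\omega L.$$

**Lemma 7.** *Under* (H3), *$\sum a_n^2<\infty$, whether or not $S$ is empty.*

*Proof.* Put $\varrho=\omega/L$ and $t_n=\operatorname{dist}(x_n,C)$. Since $c_n(x_{n+1})\le0$, the Lipschitz condition gives $c(x_{n+1})\le\frac L2\|x_{n+1}-w_n\|^2$. Hence $2\varrho t_{n+1}\le(\|v_n\|+\sigma_n)^2$. Lemma 1, applied to $P_Cx_n\in C_n$, gives $t_{n+1}^2+\|v_n\|^2\le(t_n+b_n+\sigma_n)^2$. By the triangle inequality in $\mathbb R^2$,

$$\sqrt{t_{n+1}^2+2\varrho t_{n+1}}\le t_n+b_n+2\sigma_n. \tag{21}$$

Also,

$$b_{n+1}/\theta\le a_{n+1}\le\|x_{n+1}-P_{C_n}x_n\|+\|P_{C_n}x_n-x_n\|\le b_n+\sigma_n+t_n. \tag{22}$$

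Let $b=\limsup b_n$, so that $b<\varrho$. Since $\sqrt{t^2+2\varrho t}-t\to\varrho$ as $t\to\infty$, (21) gives $t_{n+1}\le\max\{t_n,T\}$ for some constant $T$ and all large $n$. Thus $t=\limsup t_n$ is finite.

Taking upper limits in (21) and (22) yields

$$2(\varrho-b)t\le b^2,\qquad (1-\theta)b\le\theta t.$$

If $b>0$, these imply $2(1-\theta)\varrho\le(2-\theta)b$, contrary to (H3). Hence $b=t=0$.

Since $t_n\to0$, (21) now gives $t_{n+1}\le\frac{1-\theta}2(t_n+b_n+2\sigma_n)$ for large $n$. Together with (22),

$$t_{n+1}+b_{n+1}\le\tfrac{1+\theta}2(t_n+b_n)+2\sigma_n.$$

Lemma 3(i) and (22) finish the proof. ∎

The next lemma is the step from a subsequence to the whole sequence. We follow the iterates from an arbitrary weak cluster point until $h$ is next close to its minimum, and show that the two cluster points so obtained coincide.

**Lemma 8.** *If $Z\ne\emptyset$ and $\sum a_n^2<\infty$, then $\{x_n\}$ converges weakly to a point of $Z$.*

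*Proof.* We have $\sum\pi_n<\infty$ and $b_n\to0$. For $z\in Z$, apply Lemma 5 to the pair $(z,0)$. By (15) and Lemma 4, $\{E_n\}$ converges and $\sum\sigma_n\gamma_n(z)<\infty$. By (14), $\{x_n\}$ is bounded and $\lim\|x_n-z\|$ exists.

Consequently, $\{\xi_n\}$ and $\{g_n\}$ are bounded. Since $w_n-x_n\to0$, (11) shows that every weak cluster point of $\{x_n\}$ lies in $C$. With $\Delta_n=h(w_n)-\min_{H_1}h\geq0$, (12) gives

$$\sum\sigma_n\Delta_n<\infty.$$

Let $x_{n_k}\rightharpoonup y$, so that $y\in C$. Choose positive numbers $\delta_k\to0$ with $\sum_{n\ge n_k}\sigma_n\Delta_n\le\delta_k^2$. Let $m_k$ be the first index $m\ge n_k$ with $\Delta_m\le\delta_k$, which exists because $\sum\sigma_n=\infty$. Then

$$\sum_{n_k\le n<m_k}\sigma_n\le\delta_k.$$

After passing to a subsequence, $x_{m_k}\rightharpoonup z$. Since $\Delta_{m_k}\to0$, we have $z\in Z$.

Now apply Lemma 5 to $(y,0)$ and sum (15) over $n_k\le n<m_k$. The sequence $\{\Gamma_n(y)\}$ is bounded and the tails of $\sum\pi_n$ tend to zero. In view of (14),

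$$\|x_{m_k}-y\|^2\le\|x_{n_k}-y\|^2+o(1). \tag{23}$$

Let $\lambda=\lim\|x_n-z\|^2$. From

$$\|x_n-y\|^2=\|x_n-z\|^2+2\langle x_n-z,z-y\rangle+\|z-y\|^2,$$

the left side of (23) tends to $\lambda+\|z-y\|^2$ and the right side to $\lambda-\|z-y\|^2$. Thus $y=z\in Z$, and Lemma 2 applies. ∎

**Theorem 1.** *Suppose that $S\ne\emptyset$ and that one of* (H1), (H2), (H3) *holds. Then every sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $S$, and $\sum\|x_{n+1}-x_n\|^2<\infty$.*

*Proof.* By Lemma 8, it suffices to show that $\sum a_n^2<\infty$. Recall that $\Gamma_n(z)\ge0$ for $z\in S$. Under (H1), sum (15) for a pair $(z,0)$ with $z\in S$, using

$$\kappa\pi_n\le\tfrac14a_{n+1}^2+\kappa^2(\varepsilon_n+\sigma_n)^2+\kappa\sigma_n\varepsilon_n.$$

Under (H2), sum (16) for the pair $(z,r)$. Under (H3), use Lemma 7. ∎

*Remark 1.* Condition (5) implies (9) and (H1), so Theorem 1 strengthens the conclusion of [12, Theorem 1] under weaker assumptions.

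Under (H2) or (H3), one may take a constant $\varepsilon_n=\varepsilon$ and the largest $\theta_n$ allowed by (9). Since $a_n\to0$, we then have $\theta_n=\theta$ for all large $n$, however close $\theta$ is to $1$. For the value $\theta=0.8$ used in the experiments of [12], $\varepsilon^*(r)=8r/35$.

The bound in (H3) does not depend on $A$ or $Q$. For example, let $c(x)=\frac12(\langle Tx,x\rangle-1)$, where $T$ is self-adjoint, $\alpha I\le T\le LI$, and $\alpha>0$. Scaling $x\notin C$ onto the boundary of $C$ shows that $\omega=\sqrt\alpha$ is admissible.

We now turn to strongly convex $c$ and allow $S=\emptyset$. The growth condition we need is the following.

**(G)** There is $M>0$ such that $\|\xi\|\le Mc(x)$ whenever $\xi\in\partial c(x)$ and $\|x\|$ is sufficiently large.

For $\alpha>0$, this holds if the subgradients of $c$ are $O(\|x\|^2)$ at infinity, and in particular if $\nabla c$ is Lipschitz.

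**Theorem 2.** *Let $\alpha>0$, and assume one of the following:*

(i) *$\varepsilon_n\to0$ and $S\ne\emptyset$;*

(ii) *$\varepsilon_n\to0$ and* (G) *holds;*

(iii) (H3) *holds.*

*Then every sequence generated by Algorithm 1 converges weakly to a point of $\Omega$. If $c=0$ on $\Omega$, the convergence is strong.*

*Proof.* In case (iii), (G) holds, and $b_n\to0$ by Lemma 7. Replacing $\varepsilon_n$ by $b_n+1/n$ reduces this case to (ii). So assume $\varepsilon_n\to0$. Lemma 6 is then available for every $r>0$.

Since $C$ is bounded, $\Omega$ is nonempty and convex. Suppose that $c(z)<0$ for some $z\in\Omega$. Then $B(z,r)\subseteq C$ for some $r>0$, so $z$ is a local, hence global, minimizer of $h$. Thus $z\in Z$, (16) gives $\sum a_n^2<\infty$, and Lemma 8 applies.

Otherwise $c=0$ on $\Omega$, and strict convexity of $c$ forces $\Omega=\{z\}$. We prove that $x_n\to z$.

*Step 1: $\{x_n\}$ is bounded.* Let $M_1=\sup_{B(z,1)}c$ and $R\ge1+\sqrt{2M_1/\alpha}$. We claim that $n$ is $(z,1)$-good whenever $\|x_{n+1}-z\|\ge R$.

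We may assume $v_n\ne0$. The ball $C_n$ contains $z$ and $x_{n+1}$, so its radius is positive. Hence $c_n(x_{n+1})=0$, and $\nabla c_n(x_{n+1})$ is a positive multiple of $v_n$. For $y\in B(z,1)$,

$$\langle\nabla c_n(x_{n+1}),y-x_{n+1}\rangle=c_n(y)-\tfrac\alpha2\|y-x_{n+1}\|^2\le M_1-\tfrac\alpha2(R-1)^2\le0.$$

Taking $y=z+v_n/\|v_n\|$ proves the claim.

Let $V_n$ be given by Lemma 6 for $(z,1)$, and consider large $n$ with $\|x_{n+1}-z\|\ge R$. In case (i), $\Gamma_n(z)\ge0$, so $V_{n+1}\le V_n$.

In case (ii), $\|w_n-z\|\ge R-\sigma_n$. If $R$ is large enough, then $c(w_n)>0$, and (G) and (11) give $a_{n+1}\ge1/M-b_n\ge1/(2M)$. Since $\|w_n-z\|^2\le4V_n+2b_n^2$, Young's inequality gives a constant $K$ such that

$$-\sigma_n\Gamma_n(z)\le\kappa\sigma_n\|w_n-z\|\le\frac{\eta}{8M^2}+K\sigma_n^2(V_n+1).$$

In both cases, therefore, $V_{n+1}+1\le(1+K\sigma_n^2)(V_n+1)$.

If instead $\|x_{n+1}-z\|<R$, then (17) bounds $V_{n+1}+1$ by a constant $K'$. Thus, for all large $n$,

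$$V_{n+1}+1\le\max\{K',(1+K\sigma_n^2)(V_n+1)\}.$$

Since $\sum\sigma_n^2<\infty$, both $\{V_n\}$ and $\{x_n\}$ are bounded. Fix $\Lambda>0$ with $\|\xi_n\|,\|g_n\|\le\Lambda$ for all $n$.

*Step 2: the case $C=\{z\}$.* Here $z$ minimizes $c$, so $c(x)\ge\frac\alpha2\|x-z\|^2$. Lemma 5 for $(z,0)$, together with (11), gives

$$E_n=\tfrac12\|x_n-z\|^2+o(1),\qquad E_{n+1}\le E_n-\tfrac12a_{n+1}^2+o(1),\qquad a_{n+1}\ge\tfrac\alpha\Lambda E_n-o(1).$$

Lemma 3(ii) applies to $\{E_n\}$ for every $\lambda>0$, so $x_n\to z$.

*Step 3: the case $C\ne\{z\}$.* Fix $\delta>0$. There is $\nu>0$ such that

$$\|w_n-z\|\ge\delta\quad\Longrightarrow\quad c(w_n)\ge\nu\ \text{ or }\ h(w_n)\ge h(z)+2\nu. \tag{24}$$

Otherwise, there would be a bounded sequence $\{y_k\}$ with $\|y_k-z\|\ge\delta$, $\limsup c(y_k)\le0$, and $\limsup h(y_k)\le h(z)$. Its weak cluster points lie in $\Omega$, so $y_k\rightharpoonup z$. Then (7) at $z$ forces $y_k\to z$, a contradiction.

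On an open segment from $z$ to another point of $C$, the function $c$ is negative. We can therefore choose $y$ and $r>0$ with

$$B(y,r)\subseteq C,\qquad \|y-z\|\le\delta,\qquad h(y)\le h(z)+\nu.$$

Let $V_n$ now be given by Lemma 6 for $(y,r)$. Then $V_n=\frac12\|x_n-y\|^2+o(1)$ and $V_{n+1}\le V_n+o(1)$.

If $n$ is large and $V_n\ge\frac92\delta^2$, then $\|w_n-z\|\ge\delta$. By (24), (11), and (12), either $a_{n+1}\ge\nu/(2\Lambda)$ or $\Gamma_n(y)\ge\nu/\Lambda$. Since $\sigma_n\to0$ and $\{\Gamma_n(y)\}$ is bounded, (16) gives $V_{n+1}\le V_n-\nu\sigma_n/\Lambda$ in either case, for large $n$.

Lemma 3(ii) yields $\limsup\|x_n-y\|\le3\delta$, and hence $\limsup\|x_n-z\|\le4\delta$. As $\delta$ was arbitrary, $x_n\to z$. ∎

*Remark 2.* For inconsistent problems, the exact CQ algorithm minimizes $\operatorname{dist}(Ax,Q)$ over $C$ when a minimizer exists [2]. The limit in Theorem 2 minimizes $[q(Ax)]_+$ instead. The two sets of minimizers agree when $q(y)=\|y-y_0\|^2-\rho^2$.

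## 4. Counterexamples

In the examples below, $Aw_n\in Q$ for all $n$. Hence $u_n=0$, and the examples work for every $\{\sigma_n\}$. We first design a trajectory and then fit a convex function to it. Cycles obtained by interpolation are used for other momentum methods in [20], and turning through successive coordinate planes is an idea familiar from Hundal's example [21].

A *run* is a finite or infinite sequence $x_0=x_1,x_2,\dots$ with parameters $\theta_n\in\{0,\theta\}$, $\theta_1=0$, such that $w_n=x_n+\theta_n(x_n-x_{n-1})$ differs from $x_{n+1}$. Its *cuts* are the affine functions

$$l_n(x)=\Big\langle\frac{w_n-x_{n+1}}{\|w_n-x_{n+1}\|},\,x-x_{n+1}\Big\rangle.$$

Thus $l_n(w_n)>0$, and $x_{n+1}$ is the projection of $w_n$ onto $\{l_n\le0\}$. Since $\theta_1=0$, runs can be concatenated.

A run is *ordered* if $l_m(x_n)\le0$ and $l_m(w_n)\le0$ whenever $m<n$ and these points are defined. For an ordered run, there are weights $\lambda_n\in(0,1]$ with

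$$\lambda_ml_m(w_n)\le\tfrac12\lambda_nl_n(w_n)\qquad(m\ne n). \tag{25}$$

For $m<n$ this is automatic. For $m>n$ it is achieved by choosing each $\lambda_m$ small enough in turn.

**Lemma 9.** *Let $r\ge0$ and $\theta D>\varepsilon^*(r)$, so that $\chi:=\frac{3\theta-1}2D-(1-\theta)r>0$. For all large $R$, there is an ordered run in $\mathbb R^2$ with $N=\lceil\pi R/(2D)\rceil$ steps from $(R,0)$ to a point $(r,R')$ such that:*

(a) *$R'\ge R+\chi$;*

(b) *the steps have length $D+o(1)$, uniformly as $R\to\infty$;*

(c) *each cut has the form $\langle(\sin\phi,-\cos\phi),\cdot\rangle-r$ with $\phi\in[0,\pi/2]$;*

(d) *all points and extrapolated points have nonnegative first coordinate.*

*Proof.* Put $\phi_0=\arcsin(r/R)$, $\psi=(\pi/2-\phi_0)/N$, and $\phi_j=\phi_0+j\psi$. Then $R\psi\to D$. Let

$$e_j=(\sin\phi_j,-\cos\phi_j),\qquad \tau_j=(\cos\phi_j,\sin\phi_j).$$

Start from $y_0=(R,0)=re_0+T_0\tau_0$, where $T_0=\sqrt{R^2-r^2}$. Set $\hat y_0=y_0$ and $\hat y_j=y_j+\theta(y_j-y_{j-1})$ for $j\ge1$. Let $y_{j+1}=re_{j+1}+T_{j+1}\tau_{j+1}$ be the projection of $\hat y_j$ onto the line $\langle e_{j+1},\cdot\rangle=r$. Then $y_N=(r,T_N)$, $T_1=T_0\cos\psi-r\sin\psi$, and, for $j\geq1$,

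$$T_{j+1}=(1+\theta)(T_j\cos\psi-r\sin\psi)-\theta(T_{j-1}\cos2\psi-r\sin2\psi).$$

In terms of $\delta_j=T_j-T_{j-1}$, this reads

$$\delta_{j+1}=\theta\cos(2\psi)\,\delta_j+UT_j-Wr, \tag{26}$$

where

$$\begin{aligned}
U&=(1+\theta)\cos\psi-\theta\cos2\psi-1=\tfrac{3\theta-1}2\psi^2+O(\psi^4),\\
W&=(1+\theta)\sin\psi-\theta\sin2\psi=(1-\theta)\psi+O(\psi^3).
\end{aligned}$$

There is $K$, independent of large $R$, such that $|\delta_1|\le K\psi$ and $|UT-Wr|\le K\psi$ for $|T|\le2R$. For large $R$, induction in (26) therefore gives $|\delta_j|\le\kappa K\psi$ and $|T_j-T_0|\le\kappa K\pi/2$ for $1\le j\le N$. Consequently, uniformly in $j$,

$$\delta_{j+1}=\theta\delta_j+(\chi+o(1))\psi.$$

Summing gives $(1-\theta)(T_N-T_0)=\chi\pi/2+o(1)$. Since $T_0=R+o(1)$, (a) follows.

Next,

$$y_j-y_{j-1}=T_j(\tau_j-\tau_{j-1})+\delta_j\tau_{j-1}+r(e_j-e_{j-1})=-De_j+o(1),$$

which proves (b). The vector $\hat y_j-y_{j+1}$ is parallel to $e_{j+1}$. It equals $(1-\theta)De_{j+1}+o(1)$ for $j\ge1$, and $De_1+o(1)$ for $j=0$. So it is a positive multiple of $e_{j+1}$. This proves (c) and, since $T_j>0$, also (d).

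Finally, by induction, each difference $y_j-y_{j-1}$ is a nonnegative combination of $-e_1,\dots,-e_N$. These vectors have pairwise nonnegative inner products. Hence $\langle e_i,\hat y_j\rangle\le\langle e_i,y_j\rangle\le\langle e_i,y_i\rangle=r$ for $1\le i\le j$, and the run is ordered. ∎

We call such a run a *turn*. Turns with the same $r$ can be chained by performing the $k$-th turn in coordinates $k$ and $k+1$. After $k$ turns, the current point is $(r,\dots,r,R_k,0,\dots)$, with $k$ entries equal to $r$.

The chained run is again ordered. Indeed, by (d), at all points and extrapolated points after the $k$-th turn, coordinate $k$ equals $r$ and coordinate $k+1$ is nonnegative. By (c), each cut of the $k$-th turn is at most $r\sin\phi-r\le0$ at these points.

**Theorem 3.** *Let $\theta\in(1/3,1)$, and let $\{\sigma_n\}$ be as in Algorithm 1.*

(i) *If $\{\varepsilon_n\}$ is nonincreasing and $\sum\varepsilon_n^2=\infty$, there is a consistent problem in $H_1=\ell^2$, with $c$ Lipschitz and $\alpha=0$, on which Algorithm 1 generates an unbounded sequence.*

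(ii) *If $r>0$ and $\inf\varepsilon_n>\varepsilon^*(r)$, there is a finite-dimensional problem with $\alpha,\beta>0$, $0\in S$, and $B(0,r)\subseteq C$, on which Algorithm 1 generates a nonconstant periodic sequence $x_1,x_2,\dots$.*

*In both cases, this occurs for suitable starting points and suitable $\theta_n\in\{0,\theta\}$ satisfying (9).*

*Proof.* (i) Apply Lemma 9 with $r=0$, $D=\pi/2$, and $R=N$, and rescale. We obtain $N_0\ge2$ with the following property. For all integers $N\ge N_0$ and all $\rho>0$, there is a turn with $N$ steps, each of length at most $2\rho/N$, from $(\rho,0)$ to $(0,\rho')$, where $\rho'\ge\rho(1+\chi/N)$.

We chain such turns. Let the $k$-th start at time $n_k$ from a point of norm $\rho_k$, with $n_1=\rho_1=1$. Let $N_k$ be the least $N\ge N_0$ such that

$$\varepsilon_{n_k+N}\ge2\rho_k/N.$$

It exists because $\sum\varepsilon_n^2=\infty$. Use $N_k$ steps and put $n_{k+1}=n_k+N_k$. Since $\{\varepsilon_n\}$ is nonincreasing, (9) holds throughout.

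Suppose that $\rho_k\le\rho<\infty$ for all $k$. Then $\sum1/N_k<\infty$, so $N_k>N_0$ for large $k$. For such $k$, minimality of $N_k$ gives

$$\varepsilon_{n_{k+1}}\le\varepsilon_{n_k+N_k-1}<2\rho/(N_k-1)\le4\rho/N_k.$$

Minimality of $N_{k+1}$ gives $\varepsilon_{n_{k+1}+j}<2\rho/j$ for $N_0\le j<N_{k+1}$. Therefore

$$\sum_{0\le j<N_{k+1}}\varepsilon_{n_{k+1}+j}^2\le16\rho^2\sum_{j\ge0}\frac1{\max\{j,N_k\}^2}\le\frac{48\rho^2}{N_k}.$$

Summing over $k$ contradicts $\sum\varepsilon_n^2=\infty$. Hence the run is unbounded.

Its cuts are linear. With the weights (25), put $c=\sup_n\lambda_nl_n$. This function is convex and $1$-Lipschitz, and $c(0)=0$. By (25), it equals $\lambda_nl_n$ near $w_n$, so $C_n=\{l_n\le0\}$.

Append one coordinate that the run does not use, let $A$ be the corresponding coordinate functional, and let $q(t)=t^2-1$. Then $0\in S$, $u_n=0$, and Algorithm 1 reproduces the run.

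(ii) Choose $r'>r$ and $D$ with $\varepsilon^*(r')<\theta D<\inf\varepsilon_n$. Fix $R$ so large that Lemma 9, for $r'$ and $D$, applies to all initial radii at least $R$ and gives steps shorter than $\inf\varepsilon_n/\theta$. Chaining $k$ turns gives an ordered run in $F=\mathbb R^{k+1}$ from

$$\mathbf a=(R,0,\dots,0)\quad\text{to}\quad\mathbf b=(r',\dots,r',R_k),\qquad R_k\ge R+k\chi.$$

Its cuts satisfy $l_m(0)=-r'$ and $l_m(\mathbf b)\le0$, hence also $l_m(\mathbf b/2)\le0$. Note that $\langle\mathbf a,\mathbf b\rangle\ge0$.

We close this run into a cycle in $F^3$. A superscript $i$, taken modulo $3$, denotes a copy in the $i$-th factor. Stage $i$ starts at $\frac12\mathbf b^{i-1}+\mathbf a^i$ and follows the run in the $i$-th factor to

$$\mathbf y_i=\tfrac12\mathbf b^{i-1}+\mathbf b^i.$$

It then jumps, with zero inertial parameter, to $\frac12\mathbf b^i+\mathbf a^{i+1}$, where stage $i+1$ starts. The first step of each stage also has zero inertial parameter, so (9) holds. The cut of the jump is a positive multiple of

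$$J_i(x)=\langle\mathbf v_i,x\rangle-\big(\tfrac14\|\mathbf b\|^2-R^2\big),\qquad \mathbf v_i=\tfrac12\mathbf b^{i-1}+\tfrac12\mathbf b^i-\mathbf a^{i+1}.$$

Since $\|\mathbf v_i\|^2=\frac12\|\mathbf b\|^2+R^2$, we can fix $k$ so large that $J_i<0$ on $B(0,r)$. Moreover,

$$\langle\mathbf v_i,\mathbf y_i\rangle=\tfrac34\|\mathbf b\|^2,\qquad \langle\mathbf v_i,\mathbf y_{i+1}\rangle\le\tfrac14\|\mathbf b\|^2,\qquad \langle\mathbf v_i,\mathbf y_{i-1}\rangle\le\tfrac12\|\mathbf b\|^2. \tag{27}$$

To the $m$-th step of the run in stage $i$, attach the function $\lambda_ml_m$ of the $i$-th component, with weights (25). To the jump, attach $\lambda J_i$, where $\lambda>0$ is small. We claim that, at each extrapolated point, the attached function is strictly larger than all the others.

- At an extrapolated point before the jump, the other two components are $0$ and $\mathbf b/2$, where all $l_m$ are nonpositive. The claim follows from (25) once $\lambda$ is small.
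- At $\mathbf y_i$, all copies of the $l_m$ are nonpositive, while $J_i(\mathbf y_i)>0$. The claim follows from (27).

Enumerate the attached functions over one period as $\varphi_1,\dots,\varphi_P$. Each is negative on $B(0,r)$. Define

$$c(x)=\max_{1\le n\le P}\Big\{\varphi_n(x)+\tfrac\alpha2\|x-x_{n+1}\|^2\Big\}.$$

This function is $\alpha$-strongly convex. For small $\alpha>0$, it is negative on $B(0,r)$, and only its $n$-th term is active at $w_n$. That term is a quadratic with Hessian $\alpha I$, so it coincides with $c_n$. It vanishes at $x_{n+1}$, where its gradient is a positive multiple of $w_n-x_{n+1}$. Hence $P_{C_n}w_n=x_{n+1}$.

Finally, take $A=I$ and $q(y)=\|y\|^2-\rho^2$ with $\rho>\max_n\|w_n\|$. Then $0\in S$, $u_n=0$, and Algorithm 1 follows the cycle. ∎

**Corollary 1.** *Let $\{\varepsilon_n\}$ be nonincreasing. Say that Algorithm 1 converges on a class of problems if its iterates converge weakly to a solution for every problem in the class, all starting points, and all $\theta_n$ satisfying (9). Under the standing assumptions of Section 3:*

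(i) *It converges on all consistent problems if and only if $\sum\varepsilon_n^2<\infty$.*

(ii) *It converges on all consistent problems with $\alpha>0$ if and only if $\varepsilon_n\to0$.*

(iii) *On the class of problems with $B(z,r)\subseteq C$ for some $z\in S$, where $r>0$ is fixed, it converges if $\lim\varepsilon_n<\varepsilon^*(r)$ and does not if $\lim\varepsilon_n>\varepsilon^*(r)$.*

*Proof.* The positive assertions follow from Theorems 1 and 2, and the negative ones from Theorem 3. For (ii), if $\lim\varepsilon_n>0$, apply Theorem 3(ii) with a sufficiently small $r$. ∎

## 5. Conclusions

For consistent problems, the inertial relaxed CQ algorithm of [12] converges weakly as a whole sequence, and its inertial terms need not be summable. Among nonincreasing bounds on these terms, the exact requirement is square summability for convex constraints and convergence to zero when $c$ is strongly convex. When a ball of radius $r$ around a solution lies in $C$, a constant bound suffices, with sharp threshold $2\theta(1-\theta)r/(3\theta-1)$. For strongly convex $c$ satisfying (G) and $\varepsilon_n\to0$, the method also converges on inconsistent problems. We have not settled the borderline case $\lim\varepsilon_n=\varepsilon^*(r)$, and we do not claim that (G) or the constant in (H3) is optimal.
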